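\documentclass[a4paper,reqno]{amsart}

\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\nats}{\mathbb{N}_0}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sits}{\{0,1\}^{*}}
\newcommand{\preqsits}{\mathcal{V}}
\newcommand{\uex}{\overline{E}}
\newcommand{\init}{\square}
\newcommand{\andout}{\,\cdot\,}

\title{A Short Proof of the Equivalence of Standard and Prequential Randomness for Interval Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A binary sequence can be tested for randomness against a complete system of interval forecasts, or against only those forecasts that were actually issued.
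Persiau and De Cooman proved that the two verdicts agree for every non-degenerate recursive rational forecasting system.
We derive their theorem directly from the definitions: a test supermartingale becomes a prequential betting strategy when it is extended by zero.
By a separate short argument, we also recover the two other results for which they use their main technical lemma: one implication for non-recursive forecasting systems, and the existence of a universal test superfarthingale.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Consider a forecaster who, before each outcome \(x_k\in\{0,1\}\) is revealed, announces an interval \(I_k\) of probabilities for the event that \(x_k=1\).
A sceptic can test him by betting at the prices he announces.
In the \emph{standard} approach, her strategy has to respect one fixed forecasting system, which assigns a forecast to every finite string of outcomes.
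In the \emph{prequential} approach of Dawid and Vovk \cite{DawidVovk}, no such system is given, and her strategy has to respect whatever forecasts come up.
In both cases, the data count as random when no effective strategy earns her an unbounded capital.

Prequential randomness for precise forecasts was developed in Refs.~\cite{Chernov,VovkShen}, and Vovk and Shen showed that it agrees with the standard notion for non-degenerate computable forecasting systems \cite[Corollary~1]{VovkShen}.
For interval forecasts, the standard notion, called Martin-L\"of randomness, is due to De Cooman and De Bock \cite{CoomanBock}.
Persiau and De Cooman \cite{PersiauCooman} introduced its prequential counterpart, game-randomness.
Their main result, Theorem~7, says that the two coincide for non-degenerate recursive rational forecasting systems.\footnote{Statement numbers and comparisons refer to the arXiv version of Ref.~\cite{PersiauCooman}, from April 2023. There is also an extended journal version \cite{PersiauCoomanJournal}, whose text we have not been able to consult.}

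The work in their proof lies in turning a standard strategy into a prequential one.
This is done by their Lemma~14, which repairs the rational approximations of a strategy level by level, bounds the repaired values so as to pass to a limit, and then shows that no capital was lost, using a backward choice of error tolerances followed by a forward induction.

Here we show that the theorem needs no such repair.
The sceptic follows her standard strategy for as long as the announced forecasts are those of the given system, and throws away her capital as soon as they differ.
Throwing away capital is allowed under every forecast, and she can tell when to do it because equality of rational intervals is decidable.
A particular strategy that drops to zero on unwanted forecasts already occurs in Example~1 of Ref.~\cite{PersiauCooman}, where it serves as a counterexample; our observation is that this device proves the equivalence itself.

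Sections~\ref{sec:games} and~\ref{sec:randomness} recall the definitions, and Section~\ref{sec:equivalence} contains the entire proof of the theorem.
Lemma~14 of Ref.~\cite{PersiauCooman} is also used there for non-recursive forecasting systems and for a universal strategy.
We recover both of these results in Section~\ref{sec:further} from a shorter lemma, which is proved in Appendix~\ref{sec:appendix} and plays no part in the main theorem.

\section{Interval Forecasts and Betting Games}\label{sec:games}
An \emph{interval forecast} is a non-empty closed interval \(I\subseteq[0,1]\).
It is \emph{rational} if its endpoints are.
Its \emph{upper expectation} is given by
\[
\uex_I(f)\coloneqq\max_{p\in I}\bigl[pf(1)+(1-p)f(0)\bigr]
\quad\text{for all }f\colon\{0,1\}\to\reals.
\]
For the main theorem, we only need that \(\uex_I(0)=0\).
Afterwards we also use that \(\uex_I\) is monotone, continuous and subadditive, and that \(\uex_I(\lambda f+\mu)=\lambda\uex_I(f)+\mu\) for \(\lambda\geq0\) and \(\mu\in\reals\).
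All of this is clear from the formula.

\subsection{The Standard Setting}
A \emph{situation} is a finite string of outcomes \(w\in\sits\), and a \emph{path} \(\omega\) is an infinite one.
We write \(\init\) for the empty string, \(\omega_{1:n}\) for the first \(n\) outcomes of \(\omega\), and use juxtaposition for concatenation.
A dot stands for the next outcome, so \(T(w\andout)\) is the map \(x\mapsto T(wx)\).

A \emph{forecasting system} \(\varphi\) assigns an interval forecast \(\varphi(w)\) to each situation \(w\).
It is \emph{rational} if all these forecasts are, and \emph{non-degenerate} if none of them is \(\{0\}\) or \(\{1\}\).

\begin{definition}
A \emph{test supermartingale} for \(\varphi\) is a map \(T\colon\sits\to[0,\infty)\) with \(T(\init)=1\) and \(\uex_{\varphi(w)}(T(w\andout))\leq T(w)\) for every situation \(w\).
\end{definition}

\subsection{The Prequential Setting}
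A \emph{prequential situation} of length \(|v|=n\) is a sequence \(v=(I_1,x_1,\dots,I_n,x_n)\) of rational interval forecasts and outcomes.
Its \emph{outcome string} is \(x_1\dots x_n\).
We write \(\preqsits\) for the set of prequential situations, including the empty one, \(\init\).
An infinite sequence \(\upsilon=(I_1,x_1,I_2,x_2,\dots)\) of this kind is a \emph{prequential path}, and \(v_{1:k}\) and \(\upsilon_{1:k}\) consist of the first \(k\) forecast--outcome pairs.
A prequential situation or path is \emph{degenerate} if \(I_k=\{1-x_k\}\) for some \(k\), and \emph{non-degenerate} otherwise.

\begin{definition}
A \emph{test superfarthingale} is a map \(F\colon\preqsits\to[0,\infty)\) with \(F(\init)=1\) and \(\uex_I(F(vI\andout))\leq F(v)\) for every \(v\in\preqsits\) and every rational interval forecast \(I\).
\end{definition}

A rational forecasting system \(\varphi\) turns a situation \(w\) into a prequential situation \(w^\varphi\) by inserting its forecasts:
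\begin{equation}\label{eq:insert}
\init^\varphi\coloneqq\init
\quad\text{and}\quad
(wx)^\varphi\coloneqq w^\varphi\,\varphi(w)\,x.
\end{equation}
Likewise, \(\omega^\varphi\) is the prequential path with initial segments \((\omega_{1:n})^\varphi\); in Ref.~\cite{PersiauCooman} it is written \((\varphi[\omega],\omega)\).
If \(\varphi\) is non-degenerate, then so is every \(\omega^\varphi\).

\section{Effective Strategies and Randomness}\label{sec:randomness}
A rational forecasting system \(\varphi\) is \emph{recursive} if some algorithm, on input \(w\), returns the two rational endpoints of \(\varphi(w)\).
A map \(G\) from \(\sits\) or \(\preqsits\) to \([0,\infty]\) is \emph{lower semicomputable} if it is the pointwise limit of rational maps \(q_0\leq q_1\leq\dots\) such that some algorithm returns \(q_n(d)\) on input \((d,n)\).
Such a sequence, given by its algorithm, is a \emph{code} for~\(G\).

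\begin{definition}[\cite{CoomanBock}]
A path \(\omega\) is \emph{Martin-L\"of random} for a forecasting system \(\varphi\) if the sequence \((T(\omega_{1:n}))_n\) is bounded for every lower semicomputable test supermartingale \(T\) for \(\varphi\).
\end{definition}

\begin{definition}[\cite{PersiauCooman}]
A prequential path \(\upsilon\) is \emph{game-random} if it is non-degenerate and the sequence \((F(\upsilon_{1:n}))_n\) is bounded for every lower semicomputable test superfarthingale~\(F\).
\end{definition}

These sequences consist of non-negative reals, so being bounded is the same as having a finite limit superior, which is how the definitions are phrased in Ref.~\cite{PersiauCooman}.

\section{Equivalence of the Two Randomness Notions}\label{sec:equivalence}
We first pass from standard to prequential strategies, by extending them by zero.

\begin{proposition}\label{prop:extend}
Let \(\varphi\) be a recursive rational forecasting system, and \(T\) a lower semicomputable test supermartingale for \(\varphi\).
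For \(v\in\preqsits\) with outcome string \(w\), let
\begin{equation}\label{eq:extend}
F(v)\coloneqq
\begin{cases}
T(w)&\text{if }v=w^\varphi,\\
0&\text{otherwise}.
\end{cases}
\end{equation}
Then \(F\) is a lower semicomputable test superfarthingale.
\end{proposition}

\begin{proof}
The map \(F\) is real-valued and non-negative, and \(F(\init)=1\).
Fix \(v\in\preqsits\) with outcome string \(w\), and a rational interval forecast \(I\).
If \(v=w^\varphi\) and \(I=\varphi(w)\), then by Equation~\eqref{eq:insert},
\[
\uex_I(F(vI\andout))=\uex_{\varphi(w)}(T(w\andout))\leq T(w)=F(v).
\]
Otherwise \(F(vI0)=F(vI1)=0\), so \(\uex_I(F(vI\andout))=0\leq F(v)\).

Since \(\varphi\) is recursive, we can decide whether \(v=w^\varphi\) by comparing finitely many rationals.
Replacing \(T\) in Equation~\eqref{eq:extend} by the terms of a code for \(T\) therefore gives a code for \(F\).
\end{proof}

In the other direction we restrict, just as in the proof of Proposition~6 in Ref.~\cite{PersiauCooman}.

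\begin{proposition}\label{prop:restrict}
Let \(\varphi\) be a recursive rational forecasting system, and \(F\) a lower semicomputable test superfarthingale.
Then \(T(w)\coloneqq F(w^\varphi)\) defines a lower semicomputable test supermartingale for \(\varphi\).
\end{proposition}

\begin{proof}
The map \(T\) is real-valued and non-negative, \(T(\init)=1\), and by Equation~\eqref{eq:insert},
\[
\uex_{\varphi(w)}(T(w\andout))=\uex_{\varphi(w)}(F(w^\varphi\varphi(w)\andout))\leq F(w^\varphi)=T(w).
\]
Composing a code for \(F\) with the recursive map \(w\mapsto w^\varphi\) gives a code for \(T\).
\end{proof}

The main theorem follows.
Its last sentence is Theorem~7 of Ref.~\cite{PersiauCooman}.

\begin{theorem}\label{the:main}
Let \(\varphi\) be a recursive rational forecasting system, and \(\omega\) a path.
Then \(\omega^\varphi\) is game-random if and only if it is non-degenerate and \(\omega\) is Martin-L\"of random for \(\varphi\).
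In particular, when \(\varphi\) is non-degenerate, \(\omega\) is Martin-L\"of random for \(\varphi\) if and only if \(\omega^\varphi\) is game-random.
\end{theorem}

\begin{proof}
In both propositions, \(F(w^\varphi)=T(w)\) for all situations \(w\).
So the sequences of values that lower semicomputable test supermartingales for \(\varphi\) take along \(\omega\) are exactly those that lower semicomputable test superfarthingales take along \(\omega^\varphi\).
Apart from the non-degeneracy of \(\omega^\varphi\), both definitions ask precisely that all these sequences be bounded.
\end{proof}

\section{Further Properties}\label{sec:further}
The proof of the main theorem is now complete.
For the two remaining results we have no recursive forecasting system to compare the forecasts with.
The sceptic can instead check whether her own bets are allowed by them.

Say that a map \(G\colon\preqsits\to[0,\infty)\) with \(G(\init)=1\) is \emph{admissible along} \(v=(I_1,x_1,\dots,I_\ell,x_\ell)\) if
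\begin{equation}\label{eq:admissible}
\uex_{I_k}(G(v_{1:k-1}I_k\andout))\leq G(v_{1:k-1})
\quad\text{for all }1\leq k\leq\ell.
\end{equation}
For lower semicomputable \(G\), Lemma~\ref{lem:check} in Appendix~\ref{sec:appendix} provides a lower semicomputable test superfarthingale \(G^*\) such that \(G(v)\leq2G^*(v)\) whenever \(v\) is non-degenerate and \(G\) is admissible along \(v\).

\subsection{Arbitrary Forecasting Systems}
The following statement contains Proposition~5 of Ref.~\cite{PersiauCooman}, where \(\varphi\) is rational and the inclusions are equalities.

\begin{proposition}\label{prop:arbitrary}
Let \(\upsilon=(I_1,x_1,I_2,x_2,\dots)\) be game-random, and let \(\omega\coloneqq x_1x_2\dots\).
Then \(\omega\) is Martin-L\"of random for every forecasting system \(\varphi\), recursive or not, with \(I_k\subseteq\varphi(\omega_{1:k-1})\) for all \(k\geq1\).
\end{proposition}

\begin{proof}
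Let \(T\) be a lower semicomputable test supermartingale for \(\varphi\), and let \(G(v)\coloneqq T(w)\), with \(w\) the outcome string of \(v\).
Then \(G\) is lower semicomputable.
It is admissible along every \(\upsilon_{1:n}\), because \(\uex_{I_k}\leq\uex_{\varphi(\omega_{1:k-1})}\).
Hence \(T(\omega_{1:n})=G(\upsilon_{1:n})\leq2G^*(\upsilon_{1:n})\), and the right-hand side is bounded because \(\upsilon\) is game-random.
\end{proof}

\subsection{A Universal Test Superfarthingale}
Next comes Theorem~8 of Ref.~\cite{PersiauCooman}.
As is done there, we use the classical method of mixing an effective list of strategies \cite{ZvonkinLevin}.

\begin{theorem}\label{the:universal}
There is a lower semicomputable test superfarthingale \(U\) such that a non-degenerate prequential path \(\upsilon\) is game-random if and only if \((U(\upsilon_{1:n}))_n\) is bounded.
\end{theorem}

\begin{proof}
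Effectively list the recursively enumerable subsets \(W_0,W_1,\dots\) of \(\preqsits\times\rats\).
Let \(q^e_n(v)\) be the largest among \(0\) and those \(r\) for which \((v,r)\) enters \(W_e\) within \(n\) steps.
Uniformly in \(e\), this is a code for a map \(G_e\colon\preqsits\to[0,\infty]\).
Every lower semicomputable test superfarthingale \(F\) equals some \(G_e\), since \(\{(v,r)\colon r<F(v)\}\) is recursively enumerable.

Apply Lemma~\ref{lem:check} to these codes, and let \(U\coloneqq\sum_{e=0}^\infty2^{-e-1}G_e^*\).
Then \(U(\init)=1\), and \(U\) is real-valued by part~\ref{it:bound} of the lemma.
The superfarthingale inequality passes to the partial sums by subadditivity and homogeneity, and to \(U\) by continuity.
If \((F^e_m)_m\) is the non-negative code that the lemma gives for \(G_e^*\), then \((\sum_{e\leq m}2^{-e-1}F^e_m)_m\) is a code for \(U\).
So \(U\) is a lower semicomputable test superfarthingale, and is therefore bounded along every game-random path.

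Conversely, a lower semicomputable test superfarthingale \(F=G_e\) is admissible along every \(v\in\preqsits\), so \(F\leq2G_e^*\leq2^{e+2}U\) on all non-degenerate prequential situations.
Along a non-degenerate prequential path, \(F\) is thus bounded whenever \(U\) is.
\end{proof}

\section{Conclusions}
For a recursive rational forecasting system, the lower semicomputable test supermartingales are exactly the restrictions of the lower semicomputable test superfarthingales, and the equivalence theorem follows from this at once.
The proof uses only that \(\uex_I(0)=0\) and that forecasts can be computed and tested for equality.

The last of these facts also marks the limit of the method.
Equality of real numbers is not decidable, so extension by zero does not reprove Vovk and Shen's result for real-valued precise forecasts \cite{VovkShen}.
Nor does it address the extension to real interval forecasts that is proposed as future work in Ref.~\cite{PersiauCooman}.

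\appendix
\section{A Technical Lemma}\label{sec:appendix}
The lemma below is used only in Section~\ref{sec:further}.
Like Lemma~14 in Ref.~\cite{PersiauCooman}, it keeps the largest approximation that passes a check.
There, an approximation is checked against previously repaired values.
Here it is checked only against itself, and a small added term makes all sufficiently late approximations pass.
This costs a factor \(2\), which is irrelevant for randomness, and removes the need to track errors.
Adding a geometrically decreasing term to create slack is a familiar device, used for another purpose in Proposition~4 of Ref.~\cite{PersiauCooman}.
The bound \(B\) is the one in Lemma~12 of that paper, and we rederive it.

\begin{lemma}\label{lem:check}
There is an algorithm that turns any code for a map \(G\colon\preqsits\to[0,\infty]\) into a non-negative code for a test superfarthingale \(G^*\) such that
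\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item\label{it:bound} \(G^*\leq B\), for a map \(B\colon\preqsits\to[0,\infty)\) that does not depend on the input;
\item\label{it:dominate} if \(G\) is real-valued, \(G(\init)=1\), and \(G\) is admissible along a non-degenerate \(v\in\preqsits\), then \(G(v)\leq2G^*(v)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \((q_n)_n\) be the given code, and let
\[
g_n(\init)\coloneqq1
\quad\text{and}\quad
g_n(v)\coloneqq\tfrac12\bigl(\max\{q_n(v),0\}+2^{-|v|}\bigr)\text{ for }v\neq\init.
\]
For \(m\in\nats\), let \(F_m(v)\coloneqq0\) if \(v\) is degenerate, and otherwise let
\[
F_m(v)\coloneqq\max\{g_n(v)\colon n\leq m\text{ and \(g_n\) is admissible along }v\},
\]
with \(\max\emptyset\coloneqq0\).
Admissibility of \(g_n\) along \(v\) amounts to finitely many inequalities between rationals.
So \(F_m(v)\) is a non-negative rational that can be computed from \(m\), \(v\) and the code, and it is non-decreasing in \(m\).

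Each \(F_m\) is a test superfarthingale.
Indeed, \(F_m(\init)=1\).
Fix \(v\) and \(I\).
We may assume that \(F_m(vI\andout)\) is not identically zero, so \(v\) is non-degenerate.
Admissibility along \(vI0\) and along \(vI1\) are the same condition, and it implies admissibility along \(v\).
Let \(n\leq m\) be the largest index for which \(g_n\) satisfies this condition.
As \(g_0\leq g_1\leq\dots\), we get
\[
\uex_I(F_m(vI\andout))\leq\uex_I(g_n(vI\andout))\leq g_n(v)\leq F_m(v).
\]

Let \(\pi(I,1)\coloneqq\max I\) and \(\pi(I,0)\coloneqq1-\min I\).
Since \(F_m\geq0\), we have \(\pi(I,x)F_m(vIx)\leq\uex_I(F_m(vI\andout))\leq F_m(v)\).
Hence \(F_m\leq B\), where \(B(v)\coloneqq\prod_{k=1}^{\ell}\pi(I_k,x_k)^{-1}\) for non-degenerate \(v=(I_1,x_1,\dots,I_\ell,x_\ell)\), and \(B(v)\coloneqq0\) for degenerate \(v\).
So \(G^*\coloneqq\lim_mF_m\) satisfies~\ref{it:bound}, has the code \((F_m)_m\), and is a test superfarthingale by the continuity of \(\uex_I\).

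Under the assumptions of~\ref{it:dominate}, the \(g_n\) converge pointwise to the real map \(g\) given by \(g(u)\coloneqq\frac12(G(u)+2^{-|u|})\).
By Equation~\eqref{eq:admissible},
\[
\uex_{I_k}(g(v_{1:k-1}I_k\andout))
\leq\tfrac12\bigl(G(v_{1:k-1})+2^{-k}\bigr)
<g(v_{1:k-1})
\quad\text{for all }1\leq k\leq|v|.
\]
These are finitely many strict inequalities, so by continuity \(g_n\) is admissible along \(v\) for all large \(n\).
Therefore \(G^*(v)\geq\lim_ng_n(v)=g(v)\geq\frac12G(v)\).
\end{proof}

\end{document}
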